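# The Price of Confidence in Sequential PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what confidence costs a sequential pac-learner that knows the domain distribution. With a fixed-size sample, confidence $1-\delta$ takes order $\ln\frac1\delta$ examples. We prove that, as $\delta\to0$, the best expected sample size of a sequential learner is that of learning *with certainty* the hardest subclass of about $1/\delta$ concepts. This is $o(\ln\frac1\delta)$ for every learnable class, so the inherent advantage of sequential learning is unbounded. We compute the worst case from the covering numbers, including the leading constant. In metric dimension $D>1$, for instance, it is $\ln\ln\frac1\delta\big/\big(\epsilon\ln\frac D{D-1}\big)$. For each class of finite VC dimension, we also determine the worst case over distributions, up to absolute constants, at every confidence level.

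## 1 Introduction

We consider learning a classifier from random, correctly labelled examples, when the learner may decide for itself when it has seen enough.

**Motivation:** Schuurmans and Greiner [1995a] showed experimentally that such *sequential* learners use far fewer examples than the fixed-sample-size bounds demand. This could mean only that the bounds are loose. They asked whether sequential learning is *inherently* more efficient, and how large its advantage can be. For a learner that knows the domain distribution, they reported a fivefold saving over the best fixed-size procedure then known. We answer their question in that setting.

### 1.1 Pac-learning theory

**Problem:** A *concept space* $(C,P)$ is a class of measurable concepts $c:X\to\{0,1\}$ together with a distribution on $X$. We identify concepts with sets and write $\rho(c,h)=P\{c(x)\ne h(x)\}$. A sequential learner observes independent examples $\langle x_t,c(x_t)\rangle$, stops at some time $T$, and returns a hypothesis $h$, which need not belong to $C$. Learners may be randomized and are assumed measurable. Throughout, $0<\epsilon<1$ and $L=\ln\frac1\delta$.

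**Definition 1** *A learner pac$(\epsilon,\delta)$-learns $(C,P)$ if, for every target $c\in C$, it returns $h$ with $\rho(c,h)\le\epsilon$ with probability at least $1-\delta$. Let $\mathrm{seq}(\epsilon,\delta)$ be the infimum of $\sup_c \mathbb ET$ over these learners. Let $\mathrm{fix}(\epsilon,\delta)$ be the same infimum with $T$ constant.*

**Results:** Let $N(\gamma)$ be the smallest size of a $\gamma$-cover of $C$ by its own members. Benedek and Itai [1991] proved that a space is learnable at every accuracy exactly when all the $N(\gamma)$ are finite. In that case
$$\mathrm{fix}(\epsilon,\delta)=O\big((\ln N(\epsilon/2)+L)/\epsilon\big).$$
All spaces below are learnable in this sense. The linear dependence on $L$ is necessary. Two concepts at distance $r\in(2\epsilon,1)$ agree on $n$ examples with probability $(1-r)^n$, so
$$\mathrm{fix}(\epsilon,\delta)\ \ge\ (L-\ln2)\big/\ln\tfrac1{1-r}. \tag{1}$$

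When $P$ is unknown and $C$ has VC dimension $d\ge2$, the optimal fixed sample size is $\Theta((d+L)/\epsilon)$ [Ehrenfeucht, *et al.*, 1989; Hanneke, 2016]. Knowing $P$ can help a fixed-size learner on particular distributions, but it does not improve the order of this worst case [Golovnev, *et al.*, 2019; Dughmi and Pour, 2026].

### 1.2 Issue

With no knowledge of $P$, stopping early saves only a constant factor. Schuurmans and Greiner [1995a] prove an $\Omega(d/\epsilon)$ lower bound. Suppose also that a learner averages $t$ examples under a point mass. Moving probability $2\epsilon$ to a second point of unknown label gives $\delta\ge\frac14(1-2\epsilon)^{2t}$, so $t=\Omega(L/\epsilon)$.

This argument is unavailable when $P$ is known. Classical sequential analysis predicts a cost of $L$ divided by a Kullback–Leibler divergence [Wald, 1947; Chernoff, 1959]. Here the divergence between distinct targets is infinite. In finite problems that permits zero error, as in feedback coding [Burnashev, 1976]. For infinite classes it does not identify the cost, and we know of no earlier result that does.

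**Example:** Let $P$ be uniform on the unit square. Let $\mathsf{squares}$ consist of the finite unions of axis-parallel squares whose side lengths sum to at most 1. Any finite sample can be fitted by tiny squares, so a learner can never be certain of a large target. For $\epsilon<1/4$ we will show that
$$\mathrm{seq}(\epsilon,\delta)\sim\frac{\ln(1/\delta)}{\epsilon\,\ln\ln(1/\delta)},\qquad\text{whereas}\qquad \mathrm{fix}(\epsilon,\delta)=\Theta\big(\ln\tfrac1\delta\big).$$

**Approach:** A fixed-size learner pays in advance for the rare sample that misses an important region. A sequential learner that knows $P$ can recognize such a sample and continue. Section 2 characterizes the cost that remains, in every space. Section 3 evaluates it from covering numbers, and Section 4 does so for every VC class. Section 5 treats zero failure probability, unlabelled data, and approximate knowledge of $P$.

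## 2 Sequential pac-learning

**Obvious approach:** Wait until the concepts consistent with the data all lie within $\epsilon$ of one hypothesis, and return it. This rule never fails. To our recollection, such learning with certainty already appears in [Schuurmans, 1995]; see also [Schuurmans and Greiner, 1995b].

On an infinite class the rule may never stop. For a finite $C'\subseteq C$ and a target $c\in C'$, let $\tau(C',c)$ be its stopping time. Define
$$\mathrm{cert}(\epsilon,M)=\sup\{\mathbb E\,\tau(C',c):\ c\in C'\subseteq C,\ |C'|\le M\}.$$
Eliminating every concept farther than $\epsilon$ from $c$ is enough to stop. Hence
$$\Pr\{\tau(C',c)>t\}\le |C'|\,e^{-\epsilon t}. \tag{2}$$

**Better approach:** Apply the same rule to a *random subclass*, which need not contain the target (Figure 1). With the right distribution on subclasses, this is asymptotically optimal.

> **Procedure Q** $(\epsilon,M,n)$
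>
> DRAW a list $C'$ of $M-1$ concepts from the distribution constructed below.
>
> OBSERVE up to $n$ fresh examples. As soon as the consistent members of $C'$ lie within $\epsilon$ of one hypothesis, RETURN it.
>
> IF $n$ examples do not suffice, start again.

Figure 1: Procedure Q

**Theorem 1** *Let $\gamma>0$ and $0<\beta\le\frac12$. Let $M\ge2$ be an integer and $z=\mathrm{cert}(\epsilon,M)$. If $\delta\ge4N(\gamma)2^{z/\beta}/M$, then*
$$\mathrm{seq}(\epsilon+2\gamma,\delta)\le z/(1-\beta).$$

*Proof.* Put $n=\lfloor z/\beta\rfloor$ and $p=2^nN(\gamma)/M$. Partition $C$ into at most $N(\gamma)$ cells of diameter at most $2\gamma$. Given $x_1,\dots,x_n$, call two concepts *twins* if they share a cell and agree on these points. This is an equivalence relation with at most $2^nN(\gamma)$ classes.

Choose a finite $C_1\subseteq C$ such that every concept is within $p/(n+1)$ of a member of $C_1$ in its own cell. Draw $c_1,\dots,c_M$ independently from any distribution on $C_1$. At most $2^nN(\gamma)$ of them have no twin among the others. By the leave-one-out symmetry of Haussler *et al.* [1994], $c_M$ has no twin among $c_1,\dots,c_{M-1}$ with probability at most $p$.

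Consider the finite game in which one player chooses a list in $C_1^{M-1}$ and the other chooses a target in $C_1$. The payoff is the probability that the list contains no twin of the target. By the minimax theorem, some distribution on lists has payoff at most $p$ against every target in $C_1$. Any other target is a twin of its representative in $C_1$, except with probability $p$. So every $c\in C$ has a twin in the list with probability at least $1-2p$.

Run Q with this distribution. A round lasts at most $\tau(C'\cup\{c\},c)$ steps, so its mean length is at most $z$. It ends in a restart with probability at most $z/(n+1)\le\beta$. The mean number of rounds is therefore at most $1/(1-\beta)\le2$, and the mean sample size is at most $z/(1-\beta)$.

A twin of the target stays consistent throughout its round, so a hypothesis returned in that round has error at most $\epsilon+2\gamma$. The failure probability is thus at most $4p\le\delta$. ∎

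The converse holds because a reliable learner is usually right about many targets at once.

**Theorem 2** *For $0<\delta<1$ and $M\ge1$,*
$$\mathrm{seq}(\epsilon,\delta)\ \ge\ \mathrm{cert}(\epsilon,M)-M\delta(L+2)/\epsilon .$$

*Proof.* Fix a pac$(\epsilon,\delta)$-learner and $c\in C'\subseteq C$ with $|C'|\le M$. Run the learner on every target in $C'$, using the same domain points and the same coins. Let $B$ be the event that some run fails, so that $\Pr B\le M\delta$.

Suppose the run on $c$ returns $h$ at time $T$. Every member of $C'$ still consistent at that time has produced the same run. Outside $B$, all of them lie within $\epsilon$ of $h$, so $\tau(C',c)\le T$. Finally, (2) gives
$$\mathbb E[\tau\mathbf 1_B]\le\sum_{t\ge0}\min\{M\delta,\ Me^{-\epsilon t}\}\le M\delta(L+2)/\epsilon.\qquad∎$$

**Corollary 1** *In every learnable space, for $\epsilon<\epsilon'$, $0<\eta<1$ and all sufficiently small $\delta>0$,*
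$$\mathrm{seq}(\epsilon,\delta)\ge\mathrm{cert}(\epsilon,\delta^{-1+\eta})-\eta,\qquad \mathrm{seq}(\epsilon',\delta)\le(1+\eta)\,\mathrm{cert}(\epsilon,\delta^{-1-\eta}).$$

*Proof.* The first inequality follows from Theorem 2. Corollary 2, proved independently below, says that $\mathrm{seq}(\epsilon,\delta)=o(L)$. Theorem 2 with $\delta=M^{-2}$ then gives $\mathrm{cert}(\epsilon,M)=o(\ln M)$. For fixed small $\beta$ and $\gamma$, the condition of Theorem 1 therefore reads $\delta\ge M^{-1+o(1)}$. It holds for $M=\lfloor\delta^{-1-\eta}\rfloor$ when $\delta$ is small. ∎

## 3 Efficiency

We now compute rates. A *profile* is a nondecreasing function $H:\{1,2,\dots\}\to[2,\infty)$. A space *has profile $H$* at accuracy $\epsilon$ if
$$\ln N(\epsilon e^{-t-1})\le H(t)\quad\text{for all }t\ge1.$$
Every learnable space has a profile. For $\lambda>0$, let $k_\lambda$ be the supremum of the lengths of integer sequences $1\le t_1\le\dots\le t_k$ satisfying
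$$t_1+\dots+t_i\ \le\ \lambda\min\{H(t_i),L\}\qquad(1\le i\le k). \tag{3}$$

Informally, a bad concept survives by fitting examples with small details. Fitting one example with a detail of probability $\epsilon e^{-t}$ is a coincidence of cost $t$. The total cost is limited by the number of concepts available at each scale, and by the budget $L$. We show that the worst-case sample size is essentially $k_1/\epsilon$.

**An explicit procedure:** Given $0<\eta<1$, put $\beta=\eta/6$. Choose an integer $a\ge4/\beta$ with $\sum_{t>a}e^{-\beta t}\le\beta$.

For each $t\ge a$, take a smallest $\epsilon e^{-t-1}$-cover and call its members the *nodes* of level $t$. The nodes of level $a$ are *roots*. Give each node of level $t>a$ a parent of level $t-1$ within distance $\epsilon e^{-t}$.

Let $v$ have ancestors $v_a,\dots,v_t=v$. Let $s_v(x)$ be the least $u>a$ with $v_u(x)\ne v_{u-1}(x)$, or $0$ if there is none. Since $P\{s_v=u\}\le\epsilon e^{-u}$ for $u>a$, we have $\mathbb Ee^{(1-\beta)s_v}\le1+\epsilon\le e^\epsilon$. Set
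$$S_n(v)=(1-\beta)\sum_{i\le n}s_v(x_i)-\epsilon n .$$
Then $e^{S_n(v)}$ is a nonnegative supermartingale starting at 1.

Like Schuurmans and Greiner's Procedure S, our procedure runs Wald-type tests in parallel (Figure 2). Its tests, however, do not look at the labels.

> **Procedure V** $(\epsilon,\delta,\eta)$
>
> AFTER the $n$th example, DISCARD every node $v$ that has made a mistake or has $S_n(v)>L$.
>
> IF all surviving nodes lie within $\epsilon$ of some node, RETURN the first such node in a fixed enumeration.

Figure 2: Procedure V

It suffices to analyze targets that are nodes.

**Lemma 1** *Suppose a learner pac$(\epsilon,\delta)$-learns a dense subclass of $C$ with $\mathbb ET\le t<\infty$. Then it does the same on $C$.*

*Proof.* Let $c_j\to c$. Coupled runs on $c_j$ and $c$ agree for $n$ steps, except with probability at most $n\rho(c_j,c)$. Hence on target $c$, for all $n$ and $\zeta>0$,
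$$\mathbb E\min\{T,n\}\le t,\qquad \Pr\{T\le n,\ \rho(h,c)>\epsilon+\zeta\}\le\delta.$$
Let $n\to\infty$ and $\zeta\to0$. ∎

**Theorem 3** *For $0<\eta<1$ there is an integer $b$, depending only on $\eta$, with the following property. In every space with profile $H$, for $0\le\delta<1$, Procedure V shows that*
$$\mathrm{seq}(\epsilon,\delta)\le\frac{(1+\eta)\,k_{1+\eta}+bH(b)}{\epsilon}.$$

*Proof.* Let the target $c$ be a node. By Ville's inequality, a nonnegative supermartingale starting at 1 ever exceeds $1/\delta$ with probability at most $\delta$. So $c$ is never discarded with probability at least $1-\delta$, and then the output is within $\epsilon$ of $c$.

To bound $T$, fix $n$ and consider two events.

1. Every root farther than $(1-\beta)\epsilon$ from $c$ makes at least $(1-2\beta)\epsilon n$ mistakes. By Chernoff's bound, this fails with probability at most $e^{H(a)-\beta^2\epsilon n/4}$.
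2. Every node $w$ of every level $t>a$ has $S_n(w)\le H(t)+\beta t+\epsilon n$. By Markov's inequality, this fails with probability at most $\sum_{t>a}e^{-\beta t-\epsilon n}\le e^{-\epsilon n}$.

Suppose both hold and $T>n$. Then some node $v$ with $\rho(v,c)>\epsilon$ survives. Let $u_1\le\dots\le u_m$ be the nonzero values among $s_v(x_1),\dots,s_v(x_n)$. The root of $v$ lies within $\beta\epsilon$ of $v$, and $s_v$ is nonzero at each of the root's mistakes. Thus
$$m\ge(1-2\beta)\epsilon n.$$

The ancestor of $v$ at level $u_j$ has the same scores $u_1,\dots,u_j$. Event 2 therefore gives
$$(1-\beta)(u_1+\dots+u_j)\le H(u_j)+\beta u_j+2\epsilon n.$$
Combining this with $S_n(v)\le L$,
$$(1-2\beta)(u_1+\dots+u_j)\le\min\{H(u_j),L\}+2\epsilon n\qquad(j\le m).$$

If $m>\lceil\beta\epsilon n\rceil$, delete the first $\lceil\beta\epsilon n\rceil$ terms. They contribute at least $(1-2\beta)a\beta\epsilon n\ge2\epsilon n$ to the left side. The remaining terms satisfy (3) with $\lambda=1+\eta$. In either case $m\le k_{1+\eta}+\beta\epsilon n+1$, and so
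$$n\le(1+\eta)(k_{1+\eta}+1)/\epsilon.$$
For larger $n$, it follows that $\Pr\{T>n\}\le2e^{H(a)-\beta^2\epsilon n/4}$. Summing these tails gives
$$\mathbb ET\le(1+\eta)k_{1+\eta}/\epsilon+O\big(H(a)/(\beta^2\epsilon)\big).$$
Lemma 1 extends both guarantees to $C$. ∎

**Corollary 2** *In every learnable space, $\mathrm{seq}(\epsilon,\delta)=o(\ln\frac1\delta)$. If two concepts are at a distance in $(2\epsilon,1)$, then $\mathrm{fix}(\epsilon,\delta)/\mathrm{seq}(\epsilon,\delta)\to\infty$ as $\delta\to0$.*

*Proof.* For every $t$, a sequence satisfying (3) has at most $\lambda H(t)$ terms up to $t$, and at most $\lambda L/t$ larger terms. So $k_\lambda=o(L)$. Now use Theorem 3 and (1). ∎

**Inherent limits:** Theorem 3 is sharp for every profile. The lower bound uses a target with two parts, each of which can be imitated by small sets.

**Lemma 2** *Let $R_1,R_2$ be disjoint sets of probability $r>\epsilon$, and let a finite class $C'$ contain $c=R_1\cup R_2$. Suppose that, for $i=1,2$, any $k$ points of $R_i$ lie in a set $E\subseteq R_i$ with $P(E)<r-\epsilon$ and $R_{3-i}\cup E\in C'$. Then, for $0<\beta<1$,*
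$$\mathbb E\,\tau(C',c)\ge\big((1-\beta)k-2/\beta^2\big)\big/r .$$

*Proof.* While each $R_i$ holds at most $k$ examples, two concepts $R_2\cup E_1$ and $R_1\cup E_2$ are consistent. They are more than $2\epsilon$ apart, so the rule has not stopped. By Chebyshev's inequality, this is still the case at time $\lfloor(1-\beta)k/r\rfloor$ with probability at least $1-2/(\beta^2k)$. ∎

The optimum in (3) is attained greedily. Put $t_0=1$, and let $t_i$ be the least integer at least $t_{i-1}$ with $t_1+\dots+t_i\le\lambda H(t_i)$. End the sequence if there is none. By induction, this sequence is termwise no larger than any sequence satisfying (3). So $k_\lambda$ counts its partial sums that are at most $\lambda L$. The sequence itself does not depend on $\delta$.

**Theorem 4** *For $0<\eta<1$ there is an integer $b$, depending only on $\eta$, with the following property. For every $\epsilon\le\frac14$ and every profile $H$, some space with profile $H$ satisfies*
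$$\mathrm{seq}(\epsilon,\delta)\ge\frac{(1-\eta)\,k_{1-\eta}-bH(b)}{\epsilon}\qquad\text{for all }0<\delta<1.$$

*Proof.* Put $\beta=\eta/2$ and $a=\lceil12/\eta\rceil$. Let $P$ be uniform on $[0,1]$, and let $R_1,R_2$ be disjoint intervals of length $r=(1+\beta)\epsilon$. Take the greedy sequence for $\lambda=1-\eta$ and delete its terms up to $a$. At most $H(a)$ terms are deleted. Call the rest $u_1\le u_2\le\cdots$.

A *$(t,m)$-patch* in $R_i$ is a union of at most $m$ pieces from the division of $R_i$ into $\lceil4me^t\rceil$ equal intervals. It has probability at most $\epsilon e^{-t}/2$. The number of these patches is at most
$$\big(e\lceil4me^t\rceil/m\big)^m\le e^{m(t+3)}.$$
Allowing all $m\le m'$ gives at most $e^{m'(t+4)}$ patches.

Let $C_j$ consist of $R_1\cup R_2$ and all sets $R_{3-i}\cup E$ of the following form. The set $E$ is a union of one $(t,m)$-patch in $R_i$ for each value $t$ among $u_1,\dots,u_j$, with $m$ at most the multiplicity of $t$ in that list. Then $|C_0|=3$, and for $j\ge1$,
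$$\ln|C_j|\le\sum_{l\le j}(u_l+6)\le(1+\eta/2)\sum_{l\le j}u_l. \tag{4}$$

Let $C=\bigcup_jC_j$. Removing a concept's patches of level above $t$ moves it by at most $\epsilon e^{-t-1}$. So if $j$ counts the terms $u_l\le t$, then $C_j$ is an $\epsilon e^{-t-1}$-cover. By (4), $\ln|C_j|\le H(t)$. Thus $C$ has profile $H$.

Given $\delta$, let $j\ge k_{1-\eta}-H(a)$ count the undeleted terms among the first $k_{1-\eta}$. We may assume $j\ge1$. By (4), $|C_j|\le e^{(1-\eta/2)L}$. The patches allowed in $C_j$ can cover any $j$ points of $R_i$, with total probability at most $\epsilon e^{-a-1}<r-\epsilon$. Lemma 2 and Theorem 2 now give
$$\epsilon\cdot\mathrm{seq}(\epsilon,\delta)\ge\frac{(1-\beta)j-2/\beta^2}{1+\beta}-e^{-\eta L/2}(L+2)\ge(1-\eta)j-O(\eta^{-2}).\qquad∎$$

**Rates:** Table 1 evaluates the two theorems.

| Covering numbers as $\gamma\to0$ | Worst-case $\mathrm{seq}(\epsilon,\delta)$ |
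|---|---|
| $N(\gamma)=O(\gamma^{-D})$, $D<1$ | bounded, even at $\delta=0$ |
| $N(\gamma)=O(\gamma^{-D})$, $D>1$ | $\ln L\big/\big(\epsilon\ln\frac D{D-1}\big)$ |
| $\ln N(\gamma)\le(A+o(1))\ln^q\frac1\gamma$, $q>1$ | $\frac q{q-1}A^{1/q}L^{1-1/q}\big/\epsilon$ |
| $\ln N(\gamma)=O(\gamma^{-p})$, $p>0$ | $pL/(\epsilon\ln L)$ |

Table 1: Rates for fixed $\epsilon\le\frac14$ and $\delta\to0$. In the last three rows, every space needs at most $1+o(1)$ times the entry, and no smaller constant works for all spaces in the row.

To verify the entries, let $\sigma_i$ be the greedy partial sums. Minimality gives $\lambda H(t_i-1)<\sigma_i\le\lambda H(t_i)$ whenever $t_i\ge2$. Take $H(t)$ to be $Dt$, $At^q$ or $Ae^{pt}$, plus a constant. Then
$$\sigma_i-\sigma_{i-1}=H^{-1}(\sigma_i/\lambda)+O(1).$$
In the linear case, the sequence is finite if $\lambda D<1$. If $\lambda D>1$, then $\sigma_i/\sigma_{i-1}\to\lambda D/(\lambda D-1)$. In the other two cases $\sigma_i/\sigma_{i-1}\to1$, so $k_\lambda\sim\lambda\int^L ds/H^{-1}(s)$. Now let $\eta\to0$. For the upper bound in the third row, use coefficients decreasing to $A$.

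**Illustration:** We return to $\mathsf{squares}$. Deleting the squares of side less than $\gamma$ changes a concept by at most $\gamma$ and leaves at most $1/\gamma$ squares. Rounding their corners to a grid of spacing $\gamma$ changes it by $O(\gamma)$. So $\ln N(\gamma)=O(\gamma^{-1}\ln\frac1\gamma)$, and the last row applies for every $p>1$.

For the lower bound, take disjoint squares $R_1,R_2$ of area $r\in(\epsilon,\frac14)$ and divide each into a $k\times k$ grid. A union $E$ of at most $k$ grid squares in $R_i$ has area at most $r/k$, and $R_{3-i}\cup E$ belongs to the class. With $R_1\cup R_2$, this gives at most $1+2(ek)^k$ concepts. Apply Lemma 2 and Theorem 2 with $k=\lfloor(1-\eta)L/\ln L\rfloor$. Letting $\delta\to0$, and then $\beta,\eta\to0$ and $r\to\epsilon$, proves $\mathrm{seq}(\epsilon,\delta)\sim L/(\epsilon\ln L)$.

## 4 Finite VC dimension

For a VC class we can treat $\epsilon$ and $\delta$ together. Let $f_C(\epsilon)$ be the least $n$ with the following property: for every $P$, every $c\in C$ and every finite $C'\subseteq C$, with probability at least $\frac12$, $n$ examples eliminate all members of $C'$ with error above $\epsilon$.

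For a countable class, this is the true sample size at confidence $\frac12$ of Procedure F in [Schuurmans and Greiner, 1995a], which returns an arbitrary consistent concept. Blumer *et al.* [1989] show that $f_C(\epsilon)=O(\frac d\epsilon\ln\frac1\epsilon)$.

**Theorem 5** *There are absolute constants $\kappa,K>0$ such that, for every class $C$ of finite VC dimension $d\ge2$, every $\epsilon\le\frac18$ and every $0\le\delta<\frac14$,*
$$\kappa\min\Big\{\frac{d+L}\epsilon,\ f_C(18\epsilon)\Big\}\ \le\ \sup_P\,\mathrm{seq}(\epsilon,\delta)\ \le\ K\min\Big\{\frac{d+L}\epsilon,\ f_C(\epsilon)\Big\}.$$

So, up to constants, the best strategy is always either a fixed-size sample or waiting for certainty.

To apply Theorem 2, we must show that a *small* subclass can explain a failure of Procedure F. We use a weak form of the DNF sparsification theorem of Lovett and Zhang [2019]. The encoding step below follows Lovett *et al.* [2020]; we finish with an entropy argument.

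**Lemma 3** *Let $\mathcal A$ be a family of subsets of $\{1,\dots,m\}$, each of size at most $w$, where $w\ge1$. Let $W$ be a uniformly random subset. Some $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\le e^{30w}$ satisfies*
$$\Pr\{W\text{ contains a member of }\mathcal A\text{ but none of }\mathcal A'\}\le\tfrac1{10}.$$

*Proof.* Order $\mathcal A$, and let $I$ be its first member contained in $W$, or "none". Reveal each coordinate of $W$ independently with probability $\frac12$. The resulting view $\sigma$ marks each coordinate *in*, *out* or *hidden*, with probabilities $\frac14,\frac14,\frac12$.

Call $A\in\mathcal A$ *possible* if $I=A$ for some $W$ compatible with $\sigma$. In that case, change the set $B$ of hidden coordinates of $A$ to *in*, obtaining $\sigma'$. Then $A$ is the first member contained in the *in* coordinates of $\sigma'$. So $(\sigma',B)$ determines $(\sigma,A)$, and $\Pr\sigma=2^{|B|}\Pr\sigma'$. Summing over $B\subseteq A$ shows that the expected number of possible members is at most $3^w$. Writing $\mathrm{Ent}$ for Shannon entropy, Jensen's inequality gives
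$$\mathrm{Ent}(I\mid\sigma)\le\ln(3^w+1)\le w\ln4.$$

For a fixed set of revealed coordinates, the revealed and hidden parts of $W$ are independent. Their mutual informations with $I$ therefore sum to at most $\mathrm{Ent}(I)$. Averaging and using symmetry gives $\mathrm{Ent}(I\mid\sigma)\ge\frac12\mathrm{Ent}(I)$, so $\mathrm{Ent}(I)\le3w$.

Keep the members with $\Pr\{I=A\}\ge e^{-30w}$. Markov's inequality, applied to the negative log-probability of $I$, completes the proof. ∎

*Proof of Theorem 5.* **Upper bound.** A VC class has finite covers under every $P$ [Dudley, 1978], so by Lemma 1 we may assume $C$ is countable. Hanneke's bound gives the first term. For the second, wait until all consistent concepts lie within $\epsilon$ of some concept. Each block of $f_C(\epsilon)$ examples suffices with probability at least $\frac12$, so $\mathbb ET\le2f_C(\epsilon)$.

**The dimension term.** We use the distribution of Ehrenfeucht *et al.* [1989]. Spread probability $8\epsilon$ evenly over $d-1$ points of a shattered set, and put the rest on its last point. Label the set uniformly at random, and let $n=\lfloor(d-1)/64\epsilon\rfloor$.

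Suppose $\mathbb ET\le(n+1)/4$. By two uses of Markov's inequality, with probability at least $\frac12$ the learner stops with at least half the light points unseen. Their labels are still uniform, so its error is then at least $2\epsilon$ with probability at least $\frac12$. This contradicts $\delta<\frac14$. Hence $\sup_P\mathrm{seq}\ge(d-1)/256\epsilon$.

**The confidence term.** By monotonicity we may assume $\delta>0$. Put $n=f_C(18\epsilon)-1$ and $k=\min\{L/200,\,4\epsilon n\}$. It remains to prove $\sup_P\mathrm{seq}=\Omega(k/\epsilon)$. The dimension term lets us assume that $k$ exceeds a large absolute constant.

For some $P$, $c$ and finite $C'$, a concept of error above $18\epsilon$ survives $n$ examples with probability greater than $\frac12$. For $j\ge1$, put $p_j=2^{j-1}\cdot18\epsilon$. Let $\mathcal D_j$ consist of the error regions $c\triangle c'$, $c'\in C'$, with probability in $(p_j,2p_j]$.

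For some $j$, a sample of size $n$ misses a member of $\mathcal D_j$ with probability above $2^{-j-1}$. Splitting the sample into $j+1$ independent blocks shows that $\lfloor n/(j+1)\rfloor$ points miss a member with probability at least $\frac12$. Put $m=\lceil k/p_j\rceil$, so that
$$m+1\le2k/p_j\le n/(j+1).$$

Draw $x_0,\dots,x_m$ from $P$, and draw a uniform subset $W\subseteq\{1,\dots,m\}$. With probability at least $\frac12$, some $D\in\mathcal D_j$ avoids $x_0$ and every $x_i$ with $i\notin W$. Choose the first such $D$. Conditionally on $W$ and these points, the number of $i\in W$ with $x_i\in D$ is binomial. If $|W|\ge m/3$, its mean lies in $[k/3,2k+2]$.

Since $k$ is large, Chebyshev's inequality shows that, with probability at least $\frac25$, $W$ contains a member of
$$\mathcal A=\big\{A=\{i:x_i\in D\}\ :\ D\in\mathcal D_j,\ x_0\notin D,\ k/4\le|A|\le3k\big\}.$$
Fix points for which this holds with probability at least $\frac25$ over $W$. Lemma 3 retains at most $e^{90k}$ members, and $W$ contains one of them with probability at least $\frac3{10}$. Choose a corresponding concept for each.

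Define a new distribution by drawing each index $1,\dots,m$ with probability $9\epsilon/k$, and index $0$ otherwise. This is possible because $9\epsilon m/k\le18\epsilon/p_j\le1$. Every chosen concept is now more than $2\epsilon$ from $c$.

After a Poisson number of draws with mean $\mu=k\ln2/9\epsilon$, the unseen indices in $\{1,\dots,m\}$ form a uniform subset. This number is below $\mu/2$ with probability at most $\frac1{10}$. So with probability at least $\frac15$, some chosen concept survives $\lceil\mu/2\rceil$ examples. Consequently
$$\mathrm{cert}(\epsilon,e^{90k}+1)\ge\mu/10\ge k/130\epsilon.$$
Since $e^{90k}+1\le e^{L/2}$, Theorem 2 gives $\mathrm{seq}(\epsilon,\delta)\ge(k/130-1)/\epsilon$. ∎

## 5 Additional results

**Special cases:** The characterization extends to $\delta=0$. Write $\mathrm{cert}(\epsilon,\infty)=\sup_M\mathrm{cert}(\epsilon,M)$. For every $\epsilon'>\epsilon$,
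$$\mathrm{seq}(\epsilon',0)\ \le\ \mathrm{cert}(\epsilon,\infty)\ \le\ \sup_{\delta>0}\mathrm{seq}(\epsilon,\delta)\ \le\ \mathrm{seq}(\epsilon,0).$$
The middle inequality follows from Theorem 2.

For the first, enumerate a countable dense subclass. Stop when every finite set of its consistent members lies within $\epsilon$ of a hypothesis. For a target in the subclass, monotone convergence bounds the mean stopping time by $\mathrm{cert}(\epsilon,\infty)$. Partition $C$ into finitely many cells of diameter at most $\epsilon'-\epsilon$. Take the first consistent member of each occupied cell, and return a hypothesis within $\epsilon$ of these members. Lemma 1 completes the argument.

So the cost of confidence is bounded at every accuracy exactly when the space can be learned at every accuracy with zero failure probability and bounded mean sample size.

**Unlabelled data:** For a countable VC class, unlabelled examples can replace knowledge of $P$. Let $m$ be a sample size at which every consistent concept has error at most $\epsilon$ with probability $1-\delta/2$. A finite unlabelled sample estimates all distances between concepts to within $\epsilon$, except with probability $\min\{\delta/2,1/m\}$ [Vapnik and Chervonenkis, 1971].

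Observe fresh labelled examples until the consistent concepts lie within estimated distance $2\epsilon$ of some concept, and return it. At time $m$, return any consistent concept. This pac$(3\epsilon,\delta)$-learns under every distribution, using at most $2f_C(\epsilon)+1$ labels on average for any $\delta>0$.

Neither sequential stopping nor unlabelled data alone removes the worst-case term $L/\epsilon$, but together they do. Theorem 5 shows that the resulting label complexity is optimal up to its constants, since a learner that knows $P$ can generate its own unlabelled data.

**Range of applicability:** The $o(L)$ bound needs only approximate knowledge of the distribution. Suppose examples come from an unknown $P'$ with $P/B\le P'\le BP$. Take a $\gamma$-cover under $P$, with $\gamma\le\epsilon/2B$, and put $\alpha=\epsilon/4B^2$.

Draw blocks of $n$ examples. Accept a block if every two cover members at $P$-distance above $\epsilon/2B$ disagree on at least $\alpha n$ of its points. Return the member with the fewest mistakes on the first accepted block. Once $n$ exceeds a constant independent of $\delta$, each block is accepted with probability at least $\frac12$.

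If the output has error above $\epsilon$, the target's representative in the cover made at least $\alpha n/2$ mistakes on that block. The failure probability is therefore at most $2^{n+1}(B\gamma)^{\alpha n/2}$. Since $\gamma$ can be arbitrarily small, $o(L)$ examples suffice on average.

## 6 Conclusion

**Research directions:** Our results concern examples rather than computation. Procedure Q rests on the minimax theorem, and Procedure V monitors countably many tests. Efficient versions for particular classes would be valuable. We have not removed the slack in accuracy from Corollary 1 or Theorem 5. The gains also require small $\delta$ and noise-free labels. With classification noise the divergences are finite and a cost of order $L$ returns, so it would be interesting to describe the transition as the noise vanishes.

**Contributions:** When the domain distribution is known, sequential learning with confidence $1-\delta$ is asymptotically equivalent to learning the hardest $1/\delta$ concepts with certainty. Its advantage over fixed-size learning is unbounded in every learnable space that has two concepts at a distance in $(2\epsilon,1)$. The equivalence also yields matching lower bounds for every covering-number profile and for every VC class.
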